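\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Exact Conditions on Transmission Constraints for Consensus of Bounded Solutions on All Strongly Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider multiagent systems in which each link distorts the transmitted state by a function from a given finite family, and ask which families give consensus on every strongly connected network. For scalar states, Wang and Su gave a slope condition for functions lying between the diagonal and two rays. We remove the rays and all other shape assumptions. For arbitrary locally bounded scalar functions, all bounded Krasovskii solutions reach consensus on all such networks if and only if an explicit two-point test holds, and if and only if no network of at most four agents has a disagreement equilibrium. The test also implies boundedness, unless all functions lie on one side of the diagonal. For vector states and continuous functions, a separation condition on finite sets is necessary and sufficient for all bounded solutions to reach consensus in time average. These solutions then converge on each network whose equilibria are nondegenerate or stable, and a three-dimensional example shows that the time average cannot be dropped in general. The proof turns an oscillation or instability of one network into an equilibrium of a larger one. It also shows, for continuous functions, that if every network has exactly one equilibrium, then each nondegenerate equilibrium is exponentially stable and attracts all bounded solutions.
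\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{greement} on a common value is the basic task of a multiagent system (MAS), and linear averaging accomplishes it under weak connectivity assumptions \cite{moreau}. In practice, averaging is subject to constraints. States may be confined to convex sets \cite{nedic}, agents may clip the values they announce \cite{fontan}, or only quantized values may be visible \cite{ceragioli}.

Wang and Su \cite{wangsu} introduced a model in which every link applies its own function to the state it carries. Their main result \cite[Theorem 2]{wangsu} concerns scalar piecewise continuous functions that equal the identity on an interval and, outside it, lie between the diagonal and two rays with negative slopes $k_1,k_2$. Under a further condition that excludes common fixed points outside the interval, it states that all strongly connected networks of this kind reach consensus exactly when $k_1k_2\le1$. This identifies the best possible rays. It gives no answer for functions that do not fit between rays, and it does not say whether the shape assumptions are needed.

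Related results also assume a particular structure. Couthures \emph{et al.} treat one nondecreasing Lipschitz function shared by all links of an undirected graph. They prove synchronization when this function underestimates the state \cite{couthures1}. They also relate disagreement equilibria to its unstable fixed points and find a spectral threshold that excludes such equilibria \cite{couthures2}. For nonmonotone couplings, sufficient conditions for attraction to a single equilibrium are given in \cite{liz,berezansky}. For vector states in discrete time, consensus is known for paracontractions with a common fixed point \cite{fullmer}. We know of no earlier necessary and sufficient condition for general functions.

As in \cite{wangsu}, we ask for a guarantee that holds on all strongly connected networks. Our contributions are the following.
\begin{enumerate}
\item For scalar states and any finite family of locally bounded functions, we characterize consensus of all bounded solutions by a test on pairs of points (Theorem \ref{th:scalar}). If the test fails, a network of at most four agents has a disagreement equilibrium. If it holds, the conclusion extends to uniformly jointly connected switching networks. The ray condition is a special case (Corollary \ref{co:curves}), once an exception for discontinuous functions at $k_1k_2=1$ is removed (Example \ref{ex:critical}).
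\item For states in $\R^d$ and continuous functions, we characterize consensus in time average of all bounded solutions (Theorem \ref{th:vector}). Ordinary convergence follows when the equilibria are nondegenerate or stable, and can fail otherwise (Example \ref{ex:mean}). We use no common Lyapunov function. Instead, we show that recurrent motion and instability leave a static trace in a larger network that uses the same functions (Theorem \ref{th:freeze}).
\item For continuous functions that need not have a common fixed point, we show that existence and uniqueness of the equilibrium on all networks imply that it attracts all bounded solutions in time average. A nondegenerate equilibrium is then exponentially stable and attracts them in the ordinary sense (Theorem \ref{th:unique}).
\end{enumerate}

Section II sets up the problem, Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the appendices.

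\section{Preliminaries}

\subsection{Graph Theory}
The agents form the set $\mathbf N=\{1,\dots,n\}$, $n\ge2$. A link from $j$ to $i$ has weight $a_{ij}>0$, and $a_{ij}=0$ if there is no such link. There are no self-loops. Put $\mathcal N_i=\{j:a_{ij}>0\}$ and $\alpha_i=\sum_ja_{ij}$. Every finite digraph has a \emph{source component}, that is, a strongly connected component that receives no link from outside.

\subsection{Problem Statement}
Let $\F$ be a nonempty finite family of functions $\R^d\to\R^d$. A \emph{network} is a strongly connected weighted digraph in which each link from $j$ to $i$ carries a function $f_{ji}\in\F$. Its dynamics is that of \cite{wangsu}, with $x_i\in\R^d$:
\begin{equation}\label{eq:mas}
\dot x_i(t)=\sum_{j\in\mathcal N_i}a_{ij}\big[f_{ji}\big(x_j(t)\big)-x_i(t)\big],\quad t\ge0.
\end{equation}
A network uses finitely many functions, so an infinite family can be treated through its finite subfamilies. We work under one of two assumptions.

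\begin{assumption}\label{as:scalar}
$d=1$, and every $f\in\F$ is locally bounded.
\end{assumption}

\begin{assumption}\label{as:cont}
$d\ge1$, and every $f\in\F$ is continuous.
\end{assumption}

Under Assumption \ref{as:scalar} we use Krasovskii's regularization on each link. Let
\[
f^-(s)=\lim_{\delta\downarrow0}\inf_{|r-s|<\delta}f(r),\qquad
f^+(s)=\lim_{\delta\downarrow0}\sup_{|r-s|<\delta}f(r).
\]
A \emph{solution} is a locally absolutely continuous function such that, almost everywhere,
\begin{equation}\label{eq:kras}
\dot x_i=\sum_ja_{ij}(w_{ji}-x_i),\quad
f^-_{ji}(x_j)\le w_{ji}\le f^+_{ji}(x_j).
\end{equation}
This includes all Carath\'eodory solutions, and it is \eqref{eq:mas} for continuous functions. Solutions need not be unique.

For $d=1$ we also consider \emph{switching networks}. In these, the link functions may change in time within $\F$, and the weights $a_{ij}(t)\ge0$ are measurable with $\sum_ja_{ij}(t)\le\bar a$. Moreover, there are $\tau,\beta>0$ such that, for every $t\ge0$, the links with $\int_t^{t+\tau}a_{ij}\ge\beta$ form a strongly connected graph.

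\subsection{Motivating Examples}
Several natural distortions fall outside the ray condition. A sensor may respond by a power law, with unbounded gain near zero or at infinity. A unimodal response may have several isolated fixed points. A quantizer has infinitely many. All three are treated in Section IV. For vector states, a link may also mix coordinates, for instance when two agents use rotated frames.

\subsection{Notations and Some Definitions}
We write $\conv$ for the convex hull and $\ri$ for the relative interior. An \emph{equilibrium} is a constant solution. It is a \emph{disagreement equilibrium} if two agents have different states. A solution \emph{reaches consensus} if all $x_i(t)$ converge to one limit $v^*$. It reaches \emph{consensus in mean} if
\[
\lim_{t\to\infty}\frac1t\int_0^t\max_{i,j}|x_i(s)-x_j(s)|\,ds=0.
\]

Under Assumption \ref{as:cont}, write \eqref{eq:mas} as
\[
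\dot x_i=\alpha_i\big(T_i(x)-x_i\big),\qquad
T_i(x)=\frac1{\alpha_i}\sum_{j\in\mathcal N_i}a_{ij}f_{ji}(x_j).
\]
An equilibrium $e$ is \emph{nondegenerate} if $T=(T_1,\dots,T_n)$ is differentiable at $e$ and $I-DT(e)$ is nonsingular. It is \emph{stable} if it is Lyapunov stable, all solutions being taken into account.

\begin{definition}\label{def:replica}
Let $Q^1,\dots,Q^n$ be $m\times m$ row-stochastic matrices with positive entries. The corresponding \emph{replica} of a network has agents $(i,\mu)$, $i\in\mathbf N$, $1\le\mu\le m$. Its link from $(j,\nu)$ to $(i,\mu)$ has weight $a_{ij}Q^i_{\mu\nu}$ and function $f_{ji}$.
\end{definition}

A replica is strongly connected, so it is again a network. It is a weighted version of a graph fibration \cite{boldi}. Its state is a list $x^1,\dots,x^m$ of states of the original network, and its equilibria are the solutions of
\begin{equation}\label{eq:replica}
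x_i^\mu=\sum_{\nu=1}^mQ^i_{\mu\nu}T_i(x^\nu)\quad\text{for all }i,\mu.
\end{equation}
Such an equilibrium is \emph{split} if $x^1,\dots,x^m$ are not all equal.

\begin{definition}\label{def:pairs}
Under Assumption \ref{as:scalar}, put $g=\min_{f\in\F}f^-$ and $h=\max_{f\in\F}f^+$. A pair of real numbers $(a,b)$ is
\begin{itemize}
\item \emph{swapping} if $a<b$, $h(a)\ge b$ and $g(b)\le a$;
\item \emph{repelling} if $a\le b$, $g(a)<a$ and $h(b)>b$.
\end{itemize}
A number $\partial$ is a \emph{pivot} if $g(s)\ge s$ for $s<\partial$ and $h(s)\le s$ for $s>\partial$.
\end{definition}

Note that $h$ is upper and $g$ is lower semicontinuous.

\begin{definition}\label{def:shield}
A point $s$ of a finite set $S\subset\R^d$ is \emph{shielded} in $S$ if there is $\ell\in\R^d$ such that, for all $f\in\F$,
\begin{align*}
\langle\ell,f(s)-s\rangle&\le0,\\
\langle\ell,f(s')-s\rangle&<0\quad\text{for all }s'\in S\setminus\{s\}.
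\end{align*}
\end{definition}

\section{Main Results}
Subsection A deduces the long-time behavior of one network from the equilibria of its replicas. Subsection B gives the consensus criteria. Subsection C treats equilibria that need not be consensus states.

\subsection{Convergence Analysis}
The first theorem is the tool behind Theorems \ref{th:vector} and \ref{th:unique}.

\begin{Theorem}\label{th:freeze}
Let Assumption \ref{as:cont} hold. Fix a network, let $E$ be its set of equilibria, and suppose that none of its replicas has a split equilibrium. Then:
\begin{enumerate}
\item every bounded solution has a point of $E$ among its limit points as $t\to\infty$, and
\[
\lim_{t\to\infty}\frac1t\int_0^t\dist\big(x(s),E\big)\,ds=0;
\]
\item every nondegenerate equilibrium is locally exponentially stable;
\item if each equilibrium is nondegenerate or stable, every bounded solution converges to an equilibrium.
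\end{enumerate}
\end{Theorem}

\subsection{Consensus}
For scalar states, the answer involves only pairs of points.

\begin{Theorem}\label{th:scalar}
Under Assumption \ref{as:scalar}, the following are equivalent:
\begin{enumerate}
\item $\F$ has no swapping pair and no repelling pair;
\item no network with at most four agents has a disagreement equilibrium;
\item on every network, every bounded solution reaches consensus;
\item the same is true on every switching network.
\end{enumerate}
Suppose that these hold. If there is a pivot, then all solutions are bounded. There is a pivot whenever some function of $\F$ takes a value above the diagonal and some function of $\F$ takes a value below it. On a fixed network, the consensus value $v^*$ is a fixed point of every link function that is continuous at $v^*$.
\end{Theorem}

\begin{remark}
For families that do not lie on one side of the diagonal, condition 1) is therefore necessary and sufficient for consensus from all initial states. In that case the pivot, which is a hypothesis in \cite{wangsu}, is forced by consensus. For one-sided families the word ``bounded'' is needed, as $f(s)=s+1$ shows.
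\end{remark}

In particular, the rays can be replaced by curves.

\begin{Corollary}\label{co:curves}
Let Assumption \ref{as:scalar} hold. Let $L_1:(-\infty,\partial]\to[\partial,\infty)$ and $L_2:[\partial,\infty)\to(-\infty,\partial]$ be nonincreasing, with
\begin{align*}
s\le g(s)\le h(s)\le L_1(s),&\quad s\le\partial,\\
L_2(s)\le g(s)\le h(s)\le s,&\quad s\ge\partial.
\end{align*}
Suppose that either
\begin{enumerate}
\item $L_1(L_2(s))<s$ for $s>\partial$; or
\item $L_1(L_2(s))\le s$ for $s>\partial$, and $h(s)<L_1(s)$ for $s<\partial$.
\end{enumerate}
Then every solution on every switching network reaches consensus.
\end{Corollary}

\begin{remark}
The hypotheses of \cite[Theorem 2]{wangsu} give these bounds with $L_r(s)=\partial+k_r(s-\partial)$. Case 1) covers $k_1k_2<1$. Case 2) covers $k_1k_2=1$ when the strict ray inequalities assumed there also hold for one-sided limits, as they do for continuous functions. Example \ref{ex:critical} shows that some such proviso is needed. Assumption 4 of \cite{wangsu} requires that each point outside the given interval be moved by a link function continuous at that point. By the last statement of Theorem \ref{th:scalar}, $v^*$ then lies in the interval.
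\end{remark}

For vector states, finite sets take the place of pairs.

\begin{Theorem}\label{th:vector}
Under Assumption \ref{as:cont}, the following are equivalent:
\begin{enumerate}
\item every nonempty finite subset of $\R^d$ has a shielded point;
\item no network has a disagreement equilibrium;
\item on every network, every bounded solution reaches consensus in mean.
\end{enumerate}
Suppose that these hold. On any network in which each equilibrium is nondegenerate or stable, every bounded solution reaches consensus.
\end{Theorem}

\begin{remark}
Theorems \ref{th:scalar} and \ref{th:vector} classify families of functions. A particular network may reach consensus although its functions fail the test. For a single network, Theorem \ref{th:freeze} gives only a sufficient condition.
\end{remark}

\subsection{Uniqueness and Stability of Equilibria}
If the functions have no common fixed point, the natural goal is convergence to an equilibrium. In \cite[Theorems 4 and 5]{wangsu}, slope bounds give attractivity, and uniqueness is deduced from it. When all networks are considered together, the implication can be reversed.

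\begin{Theorem}\label{th:unique}
Under Assumption \ref{as:cont}, the following are equivalent:
\begin{enumerate}
\item every network has exactly one equilibrium;
\item every network has an equilibrium $e$ such that $\frac1t\int_0^t|x(s)-e|\,ds\to0$ for all its bounded solutions.
\end{enumerate}
Suppose that these hold. If the equilibrium of a network is nondegenerate, it is locally exponentially stable. If it is nondegenerate or stable, all bounded solutions converge to it.
\end{Theorem}

\begin{remark}
If the functions are bounded, so are all solutions, and a nondegenerate equilibrium in Theorem \ref{th:unique} is globally asymptotically stable. Deducing global stability from uniqueness is classical for cooperative systems \cite{jiang}. Here no monotonicity is assumed, and uniqueness on the replicas takes its place.
\end{remark}

\section{Examples}
Examples \ref{ex:power}--\ref{ex:critical} apply the scalar test. Examples \ref{ex:size} and \ref{ex:mean} show that the differences between Theorems \ref{th:scalar} and \ref{th:vector} are real. All are computed exactly.

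\begin{example}\label{ex:power}
Let $f(s)=s^2$ for $s\le0$ and $f(s)=-\sqrt s/2$ for $s\ge0$. No ray from the origin bounds either branch. Taking the branches as $L_1,L_2$ gives $L_1(L_2(s))=s/4$, so all solutions reach consensus by Corollary \ref{co:curves}.

The quantizer $\lfloor s\rfloor$ passes the test, since $h(s)\le s$. Rounding to the nearest integer has the repelling pair $(\frac12,\frac12)$, in agreement with the disagreement equilibria found in \cite{ceragioli}.
\end{example}

\begin{example}
Let $f_r(s)=se^{r(1-s)}$ for $s\ge0$ and $f_r(s)=0$ for $s<0$. Take finitely many $r>0$, the largest being $\bar r$. The common fixed points are $0$ and $1$, so \cite[Theorem 2]{wangsu} does not apply. The number $1$ is a pivot, and there is no repelling pair. The swapping pairs are those with $0<a<1<b$ and
\[
\log(b/a)\le\bar r\delta,\qquad\delta=\min\{1-a,b-1\}.
\]
Since $\log(b/a)\ge\log\frac{1+\delta}{1-\delta}>2\delta$, there is none for $\bar r\le2$. For $\bar r>2$, the pair $(1-\delta,1+\delta)$ is swapping when $\delta$ is small. Hence all solutions on all networks reach consensus exactly when $\bar r\le2$.
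\end{example}

\begin{example}\label{ex:critical}
Take two agents and unit weights. Let $f_{12}(s)=-1$ for $s>1$, let $f_{21}(s)=1$ for $s<-1$, and let both vanish elsewhere. The hypotheses of \cite[Theorem 2]{wangsu} hold with the interval $\{0\}$ and $k_1=k_2=-1$. Nevertheless,
\[
x_1(t)=1+e^{-t},\qquad x_2(t)=-1-e^{-t}
\]
is a classical solution that does not reach consensus. Thus the case $k_1k_2=1$ of that theorem fails as stated for discontinuous functions. Our test detects the swapping pair $(-1,1)$.
\end{example}

\begin{example}\label{ex:size}
The number four in Theorem \ref{th:scalar} is optimal. The function $f(s)=2s$ has a repelling pair. A disagreement equilibrium requires the stochastic matrix $[a_{ij}/\alpha_i]$ to have the eigenvalue $\frac12$. This matrix has trace $0$, the eigenvalue $1$, and spectral radius $1$, so $n\ge4$.

For $d=2$ no number of agents suffices. Identify $\R^2$ with $\mathbb C$, and let $f(s)=\omega s$ for a primitive $m$th root of unity $\omega$, $m\ge2$. A directed ring of $m$ agents has a disagreement equilibrium. In any nonzero equilibrium, all neighbors of an agent with a state $s$ of largest modulus have the state $\omega^{-1}s$. Hence $n\ge m$.
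\end{example}

\begin{example}\label{ex:mean}
For $t\ge1$, put $\vartheta=t\sin\log t$, $r=\dot\vartheta$ and $q=1/(1+e^{-\vartheta})$. Then $|r|\le\sqrt2$, $\dot r\to0$ and $\dot q=rq(1-q)$. Choose a continuous $\eta:\R\to\R$ with $\eta(0)=0$ and $\eta(e^{-t})=\dot r(t)$. Define
\[
\Psi(y,z)=yz(1-z)\big(2+y(1-2z)\big)
\]
on $[-2,2]\times[0,1]$, and extend it to $\R^2$ by nearest-point projection onto this rectangle. For fixed $y$, the function $\Psi(y,\cdot)$ does not change sign. Let $\F$ consist of the following two maps of $\R^3$:
\begin{align*}
f_{12}(s,y,z)&=\big(0,\;y+\eta(s),\;z\big),\\
f_{21}(s,y,z)&=\big(0,\;y+\eta(s),\\
&\qquad z+\Psi(y,z)+\eta(s)z(1-z)\big).
\end{align*}
At an equilibrium of any network the first coordinates vanish, so the second coordinates agree. The numbers $\sum_ja_{ij}(z_j-z_i)$ are then all nonpositive or all nonnegative. By strong connectivity, the third coordinates agree too. Thus the equivalent conditions of Theorem \ref{th:vector} hold.

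Two agents with unit weights have the bounded solution
\[
x_1=(e^{-t},r,q+\dot q),\qquad x_2=(e^{-t},r,q),
\]
because $\ddot q+2\dot q=\Psi(r,q)+\dot rq(1-q)$. At each time $t=e^{k\pi}$ we have $|x_1-x_2|=\frac14$. So for $d=3$ the words ``in mean'' cannot be deleted.
\end{example}

\section{Conclusion}
For bounded solutions on the class of all strongly connected networks, disagreement equilibria are the only obstruction to transmission-constrained consensus. For locally bounded scalar functions this holds for ordinary convergence, and the obstruction appears already with four agents. For continuous functions of vector states it holds in mean, and for ordinary convergence when the equilibria are nondegenerate or stable. We have not determined whether the conditions of Theorem \ref{th:vector} force $x_i-x_j\to0$ along bounded solutions when $d=2$.

\appendices
\section{Proof of Theorem \ref{th:freeze}}
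\subsection{Technical lemmas}
We use the standard fact that the relative interior of the convex hull of a finite list of points consists of their convex combinations with all coefficients positive \cite[Section 6]{rockafellar}.

\begin{Lemma}\label{le:convex}
Let $Z_1\subset Z_2\subset\cdots$ be nonempty compact sets whose union is dense in a compact subset $Z$ of a Euclidean space. Then every compact $C\subset\ri\conv Z$ lies in $\ri\conv Z_k$ for all large $k$.
\end{Lemma}
\begin{IEEEproof}
Work in the affine hull of $Z$. For some $\delta>0$, all balls of radius $2\delta$ centered in $C$ lie in $\conv Z$. For large $k$, the support functions of $Z_k$ and $Z$ differ by at most $\delta$ on unit vectors. Then all balls of radius $\delta$ centered in $C$ lie in $\conv Z_k$.
\end{IEEEproof}

The next lemma converts recurrent motion into an equilibrium.

\begin{Lemma}\label{le:recurrent}
Let $y$ be a bounded nonconstant solution of \eqref{eq:mas} on all of $\R$. If $y((-\infty,0])$ and $y([0,\infty))$ have the same closure $O$, then some replica has a split equilibrium.
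\end{Lemma}
\begin{IEEEproof}
Put $K_i=\conv T_i(O)$. Since $y$ is bounded,
\[
y_i(0)=\int_0^\infty\alpha_ie^{-\alpha_is}\,T_i\big(y(-s)\big)\,ds\in K_i .
\]
If a linear functional attains its maximum over $K_i$ at $y_i(0)$, this formula makes it constant on $T_i(y((-\infty,0]))$, and hence on $K_i$. Therefore $y_i(0)\in\ri K_i$.

The forward orbit is dense in $O$. By Lemma \ref{le:convex}, there is $t_1>0$ such that $Y=y([0,t_1])$ has more than one point and
\[
y_i(0)\in\ri C_i,\qquad C_i=\conv T_i(Y),\qquad i\in\mathbf N.
\]
For $0\le t\le t_1$, variation of constants gives
\[
y_i(t)\in e^{-\alpha_it}y_i(0)+(1-e^{-\alpha_it})C_i\subset\ri C_i .
\]
Apply Lemma \ref{le:convex} again, now to the compact sets $y_i([0,t_1])$ and a dense sequence in $Y$. We obtain $x^1,\dots,x^m\in Y$, not all equal, such that
\[
y_i([0,t_1])\subset\ri\conv\{T_i(x^1),\dots,T_i(x^m)\},\quad i\in\mathbf N.
\]
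In particular, each $x_i^\mu$ is a convex combination of the $T_i(x^\nu)$ with positive coefficients $Q^i_{\mu\nu}$. This is \eqref{eq:replica}.
\end{IEEEproof}

The last lemma does the same for an expanding direction.

\begin{Lemma}\label{le:expand}
Let $T:\R^N\to\R^N$ be continuous, with $T(e)=e$, and differentiable at $e$. Suppose that $M=DT(e)$ has spectral radius greater than $1$ and does not have the eigenvalue $1$. Then there are points $x^1,\dots,x^m$, not all equal, and a positive row-stochastic matrix $R'$ with $x^\mu=\sum_\nu R'_{\mu\nu}T(x^\nu)$ for all $\mu$.
\end{Lemma}
\begin{IEEEproof}
Write $\R^N=U\oplus W$, where the $M$-invariant subspaces $U\ne\{0\}$ and $W$ belong to the eigenvalues of modulus $>1$ and $\le1$. In a suitable norm on $U$, the inverse of $M|_U$ is a strict contraction. The closed unit ball $B$ of this norm thus lies in $\ri(MB)$. By Lemma \ref{le:convex}, there are $z^1,\dots,z^m\in B$ with
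\[
B\subset\ri\conv\{Mz^1,\dots,Mz^m\}.
\]
Hence the $Mz^\nu$ affinely span $U$, and $z^\mu=\sum_\nu R_{\mu\nu}Mz^\nu$ for a positive row-stochastic matrix $R$.

Put $T_\varepsilon(z)=(T(e+\varepsilon z)-e)/\varepsilon$ and $T_0=M$. Then $T_\varepsilon\to T_0$ uniformly on bounded sets as $\varepsilon\downarrow0$. For $w\in W^m$ and an $m\times m$ matrix $\Delta$ with zero row sums, define
\[
G_\varepsilon(w,\Delta)^\mu=z^\mu+w^\mu-\sum_\nu(R+\Delta)_{\mu\nu}T_\varepsilon(z^\nu+w^\nu).
\]
We have $G_0(0,0)=0$, and the derivative of $G_0$ there is
\[
(w,\Delta)\mapsto\big(I-R\otimes M|_W\big)w-\Big(\sum_\nu\Delta_{\mu\nu}Mz^\nu\Big)_\mu .
\]
The second term ranges over all of $U^m$. By Perron's theorem, each eigenvalue of $R$ is $1$ or has modulus less than $1$. Each eigenvalue of $M|_W$ has modulus at most $1$ and differs from $1$. So no product of two such eigenvalues is $1$, and the first term ranges over all of $W^m$. The derivative is therefore onto $(\R^N)^m$.

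Restrict $(w,\Delta)$ to a subspace on which the derivative is bijective. On a small closed ball about the origin of this subspace, $R+\Delta$ is positive, and $G_0$ vanishes only at the center and has Brouwer degree $\pm1$. By uniform convergence, $G_\varepsilon$ has a zero $(w,\Delta)$ in the ball for small $\varepsilon>0$. Take $R'=R+\Delta$ and $x^\mu=e+\varepsilon(z^\mu+w^\mu)$. These points are not all equal, because the $z^\mu$ are not.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:freeze}}
\begin{IEEEproof}
\emph{Step 1: time averages.}
Extend a bounded solution $x$ by $x(0)$ to negative times. It is bounded and Lipschitz. Hence the closure of its translates $x(s+\cdot)$, under locally uniform convergence, is a compact metrizable space on which time shifts act continuously. Consider on this space the probability measures
\[
\pi_t=\frac1t\int_0^t\delta_{x(s+\cdot)}\,ds .
\]
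Every weak limit point $\pi$ of $\pi_t$, as $t\to\infty$, is shift invariant. It is carried by the set of limits of $x(s+\cdot)$ along sequences $s\to\infty$. These limits are bounded solutions on $\R$.

Apply the Poincar\'e recurrence theorem to the shifts by $1$ and $-1$. It shows that $\pi$-almost every $y$ is a limit of its own translates, both along a sequence tending to $+\infty$ and along one tending to $-\infty$. For such $y$, both half-orbits are dense in $y(\R)$. By Lemma \ref{le:recurrent} and the hypothesis, $y$ is constant.

Thus $x$ has a limit point in $E$, and $\int\dist(y(0),E)\,d\pi(y)=0$. The integrand is continuous and $\pi$ was any limit point, so 1) follows.

\emph{Step 2: stability.}
Let $e$ be nondegenerate and $M=DT(e)$. It suffices to show that the Jacobian of \eqref{eq:mas} at $e$ is Hurwitz. Suppose that it has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$ and eigenvector $\xi\in(\mathbb C^d)^n$. Nondegeneracy gives $\lambda\ne0$, so
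\[
\zeta_i(M\xi)_i=\xi_i,\qquad
\zeta_i=\frac{\alpha_i}{\alpha_i+\lambda},\qquad|\zeta_i|<1 .
\]
Choose $\kappa>1$ with $|\kappa\zeta_i|<1$ for all $i$. Choose $m\ge3$ so large that all $\kappa\zeta_i$ are interior to the polygon spanned by the $m$th roots of unity, and let $\omega$ be a primitive such root. Then $\kappa\zeta_i=\sum_kq^i_k\omega^k$ for positive probability vectors $q^i$, indexed modulo $m$. For $0<\theta\le1$, form the replica with
\[
Q^i_{\mu\nu}=\theta q^i_{\nu-\mu}+(1-\theta)/m .
\]
Let $\hat T$ be the map on the right side of \eqref{eq:replica}. Its derivative at the fixed point $(e,\dots,e)$ is
\[
(M_\theta z)_i^\mu=\sum_\nu Q^i_{\mu\nu}(Mz^\nu)_i .
\]
The $Q^i$ are doubly stochastic. Hence $M_\theta$ preserves the complementary subspaces $\{z^1=\dots=z^m\}$ and $\{\sum_\mu z^\mu=0\}$. It acts as $M$ on the first and as $\theta M_1$ on the second. The vector $z^\mu=\omega^\mu\xi$ is an eigenvector with eigenvalue $\theta\kappa$. So for all but finitely many $\theta\in(1/\kappa,1)$, the matrix $M_\theta$ has spectral radius greater than $1$ and does not have the eigenvalue $1$.

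Fix such a $\theta$ and apply Lemma \ref{le:expand} to $\hat T$. The resulting points form a split equilibrium of the replica of the original network with matrices $R'\otimes Q^i$. This contradiction proves 2).

\emph{Step 3: convergence.}
Under the hypothesis of 3), all equilibria are stable by 2). By 1), a bounded solution has one of them as a limit point. Stability then forces convergence to it.
\end{IEEEproof}

\begin{remark}
The limit measures in Step 1 are the Krylov--Bogolyubov construction. Using directed cycles to place graph eigenvalues in the unit disc, as in Step 2, is familiar from linear formation control \cite{fax}.
\end{remark}

\section{Proofs of Theorem \ref{th:scalar} and Corollary \ref{co:curves}}
\subsection{Technical lemmas}
In both lemmas, $\dot x_i=\sum_ja_{ij}(t)(w_{ji}-x_i)$ with the weights of a switching network. Inequalities for $w_{ji}$ are meant almost everywhere.

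\begin{Lemma}\label{le:max}
If $c$ is a constant and $w_{ji}\le\max\{c,x_j\}$ on all links during a time interval, then $V=\max\{c,x_1,\dots,x_n\}$ is nonincreasing there.
\end{Lemma}
\begin{IEEEproof}
$V$ is locally absolutely continuous. At almost every time, either $\dot V=0$, or $\dot V=\dot x_i$ for an agent with $x_i=V$. In the second case $w_{ji}\le x_i$ on all links into $i$, so $\dot x_i\le0$.
\end{IEEEproof}

For a bounded solution, put
\[
l=\liminf_{t\to\infty}\min_ix_i(t),\qquad
u=\limsup_{t\to\infty}\max_ix_i(t).
\]

\begin{Lemma}\label{le:onesided}
Suppose that $l<u$ and that $w_{ji}\le H(x_j)$ on all links for large $t$, where $H:\R\to\R$ is upper semicontinuous and
\begin{equation}\label{eq:upper}
H(s)<u\ \text{ for }l\le s<u,\qquad H(u)\le u .
\end{equation}
Then $x_i(t)<u$ for all $i$ and all large $t$. Moreover, there are points $s<u$, arbitrarily close to $u$, with $H(s)>s$.
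\end{Lemma}
\begin{IEEEproof}
By semicontinuity, there is $l'<l$ with $H<u$ on $[l',u)$. We consider only times so late that all $x_i\ge l'$ and $w_{ji}\le H(x_j)$. Also by semicontinuity, for each $\eta>0$ all $x_i$ and $w_{ji}$ are eventually at most $u+\eta$.

We claim that for each $k\le n$ there are $\delta\in(0,u-l)$ and arbitrarily late times at which at least $k$ agents satisfy $x_i\le u-\delta$. For $k=1$, take $\delta=(u-l)/2$. Suppose that the claim holds for some $k<n$, and put
\begin{gather*}
\kappa=e^{-\bar a\tau},\qquad
\gamma=u-\max_{[l',\,u-\kappa\delta/2]}H>0,\\
\eta=\tfrac12\kappa\min\{\delta,\beta\gamma\}.
\end{gather*}
Take a late time $t_0$ at which a set $S$ of $k$ agents satisfies $x_j\le u-\delta$. For $t\ge t_0$, the functions $z_i=u+\eta-x_i$ are nonnegative, and
\begin{equation}\label{eq:z}
\dot z_i\ge-\bar az_i+\sum_ja_{ij}(t)(u+\eta-w_{ji}),
\end{equation}
where every summand is nonnegative. For $j\in S$ this gives $z_j\ge\kappa\delta$ on $[t_0,t_0+\tau]$. On this interval we therefore have $x_j\le u-\kappa\delta/2$ and $w_{ji}\le u-\gamma$.

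Some link from $j\in S$ to $i\notin S$ has $\int_{t_0}^{t_0+\tau}a_{ij}\ge\beta$. By \eqref{eq:z}, $z_i(t_0+\tau)\ge\kappa\beta\gamma\ge2\eta$. So at time $t_0+\tau$ all agents of $S\cup\{i\}$ are at most $u-\eta$. This proves the claim.

The case $k=n$ gives a late time $t_1$ at which all $x_i<u$. As long as this remains true, all $w_{ji}<u$, so $\frac{d}{dt}(u-x_i)\ge-\bar a(u-x_i)$. Hence it remains true for all $t\ge t_1$.

Finally, suppose that $H(s)\le s$ on $[u-\rho,u)$ for some $\rho\in(0,u-l)$. Let $c<u$ be the larger of $\max_ix_i(t_1)$ and $\max_{[l',u-\rho]}H$. Then $w_{ji}\le\max\{c,x_j\}$ for $t\ge t_1$. Lemma \ref{le:max} gives $u\le c$, a contradiction.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:scalar}}
\begin{IEEEproof}
The implications 4)$\Rightarrow$3)$\Rightarrow$2) are immediate.

\subsubsection{Necessity}
We prove 2)$\Rightarrow$1). Since $\F$ is finite, a suitable link from an agent at $s$ can deliver $h(s)$ in \eqref{eq:kras}. Likewise, a suitable link can deliver $g(s)$.

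Let $(a,b)$ be swapping, or repelling with $a<b$. One of the states $a,b$ can deliver a high value, at least $b$. The other can deliver a low value, at most $a$. Place two agents at $a$ and two at $b$. Let each agent receive the high value from one other agent and the low value from another, with nonnegative weights whose weighted mean is its own state. Delete links of weight zero.

For a repelling pair, both weights are positive. For a swapping pair, an agent at $a$ needs the low value, which comes from $b$, and an agent at $b$ needs the high value, which comes from $a$. In both cases every agent has a neighbor in the other state. A source component is thus a network with a disagreement equilibrium.

Now let $(a,a)$ be repelling, so that $g(a)<a<h(a)$. Place agents $1,2,3$ at $a$. Each receives $g(a)$ from one of the other two and $h(a)$ from the remaining one. Place agent $4$ at $h(a)$, and let it receive only $h(a)$ from agent $1$. Add a link of small weight from $4$ to $1$. Since $a$ is interior to $[g(a),h(a)]$, positive weights can be chosen so that agents $1,2,3$ each receive the mean $a$. This is a disagreement equilibrium of a network.

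\subsubsection{Sufficiency}
Assume 1). Put
\[
\mathcal U=\{s:h(s)>s\},\qquad\mathcal D=\{s:g(s)<s\}.
\]
As there is no repelling pair, every point of $\mathcal U$ is smaller than every point of $\mathcal D$. As there is also no swapping pair, no interval $[p,q]$ contains points $a,b$ with
\begin{equation}\label{eq:forbidden}
a\in\mathcal U,\quad h(a)\ge q,\qquad b\in\mathcal D,\quad g(b)\le p .
\end{equation}

\emph{Step 1: consensus.}
Let $x$ be a bounded solution on a switching network, and suppose that $l<u$. If \eqref{eq:upper} fails for $H=h$, then $[l,u]$ contains $a\in\mathcal U$ with $h(a)\ge u$. If the mirror condition
\[
g(s)>l\ \text{ for }l<s\le u,\qquad g(l)\ge l
\]
fails, then $[l,u]$ contains $b\in\mathcal D$ with $g(b)\le l$. By \eqref{eq:forbidden}, one of the two conditions holds. Replacing $x$ by $-x$ and each $f(s)$ by $-f(-s)$ preserves 1) and exchanges them. So we may assume \eqref{eq:upper} for $H=h$.

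By Lemma \ref{le:onesided}, eventually all $x_i<u$, and $\mathcal U$ has points arbitrarily close to $u$. Hence $\mathcal D$ has no point below $u$, and $w_{ji}\ge g(x_j)\ge x_j$ for large $t$. Now Lemma \ref{le:onesided} applies to $-x$ with $H(s)=s$. It yields a point with $H(s)>s$, which is absurd. Thus $l=u$, and 4) holds.

\emph{Step 2: boundedness.}
If $\mathcal U$ and $\mathcal D$ are nonempty, then $\sup\mathcal U$ is a pivot. Suppose now that there is a pivot, and translate it to $0$. For $v>0$, put
\[
\bar h(v)=\max_{[-v,0]}h,\qquad\bar g(v)=-\min_{[0,v]}g .
\]
Take $r>0$ with $|x_i(0)|\le r$ for all $i$. Let $[-v_1,v_2]$ be the smallest interval that contains $[-r,r]$ and all states during $[0,t]$. During this time $w_{ji}\le\max\{\bar h(v_1),x_j\}$. Lemma \ref{le:max} and its mirror image give
\[
v_2\le\max\{r,\bar h(v_1)\},\qquad v_1\le\max\{r,\bar g(v_2)\}.
\]
If $v_1,v_2>r$, then $\bar h(v_1)\ge v_2$ and $\bar g(v_2)\ge v_1$. This produces points as in \eqref{eq:forbidden} for the interval $[-v_1,v_2]$. So one of $v_1,v_2$ equals $r$, and
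\[
|x_i(t)|\le\max\{r,\bar h(r),\bar g(r)\}
\]
as long as the solution exists.

\emph{Step 3: the consensus value.}
Let $x_i\to v^*$ for all $i$ on a fixed network. The pair $(v^*,v^*)$ is not repelling, so by symmetry we may assume $h(v^*)\le v^*$. Then $\limsup_{t\to\infty}h(x_j(t))\le v^*$ for all $j$. Suppose that some $f_{ji}$ is continuous at $v^*$ and does not fix it. Then $f_{ji}(v^*)<v^*$, and $\dot x_i$ is eventually bounded above by a negative constant. This contradicts convergence.
\end{IEEEproof}

\subsection{Proof of Corollary \ref{co:curves}}
\begin{IEEEproof}
The bounds give $\mathcal U\subset(-\infty,\partial)$ and $\mathcal D\subset(\partial,\infty)$. So $\partial$ is a pivot, and there is no repelling pair. A swapping pair would satisfy $a<\partial<b$ and $L_2(b)\le a$. Then
\[
b\le h(a)\le L_1(a)\le L_1\big(L_2(b)\big)\le b .
\]
In either case of the corollary, one of these inequalities is strict. Hence Theorem \ref{th:scalar} applies.
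\end{IEEEproof}

\begin{remark}
Spreading a gap through the graph, as in Lemma \ref{le:onesided}, is a standard consensus argument \cite{moreau,wangsu}. Its use for one-sided inequalities follows \cite{proskurnikov}. The absence of swapping pairs resembles Coppel's condition that an interval map have no orbit of period two \cite{coppel}. The composition condition in Corollary \ref{co:curves} has the form of a nonlinear small-gain condition \cite{smallgain}.
\end{remark}

\section{Proofs of Theorems \ref{th:vector} and \ref{th:unique}}
\subsection{Proof of Theorem \ref{th:vector}}
\begin{IEEEproof}
\subsubsection{Necessity}
Equilibria are bounded solutions, so 3)$\Rightarrow$2). To prove 2)$\Rightarrow$1), let $S$ be a nonempty finite set with no shielded point. Consider the polytope
\[
K=\conv\{f(s):f\in\F,\ s\in S\}.
\]
Each $s\in S$ lies in $K$, since otherwise strict separation would shield it. Let $K_s$ be the face of $K$ with $s\in\ri K_s$. Choose $\ell$ whose maximizers over $K$ form exactly $K_s$, with $\ell=0$ if $K_s=K$. Since $\ell$ does not shield $s$, the face $K_s$ contains some $f(s')$ with $s'\ne s$.

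The face $K_s$ is the convex hull of the points $f(s')$ that it contains. We can therefore write $s$ as a convex combination
\[
s=\sum_{s'\in S,\ f'\in\F}c_s(s',f')\,f'(s'),
\]
in which $c_s(s',f')>0$ for some pair with $s'\ne s$.

Take agents $(s,f,k)\in S\times\F\times\{0,1\}$, and give $(s,f,k)$ the state $s$. Let it receive from $(s',f',1-k)$ through the function $f'$ with weight $c_s(s',f')$. There are no self-loops, all agents are at rest, and each has a neighbor in a different state. A source component is a network with a disagreement equilibrium.

\subsubsection{Sufficiency}
Assume 1), and let $x$ be an equilibrium of a network. Let $s$ be shielded by $\ell$ in the set $\{x_1,\dots,x_n\}$. If $x_i=s$, then
\[
\sum_{j\in\mathcal N_i}a_{ij}\big\langle\ell,f_{ji}(x_j)-s\big\rangle=0 .
\]
Each term is nonpositive, and negative unless $x_j=s$. So all neighbors of $i$ are at $s$. By strong connectivity all agents are, which proves 2).

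Assume 2). A replica is a network, and a split equilibrium is a disagreement equilibrium. So Theorem \ref{th:freeze} applies to every network, and all agents agree at each point of $E$. Part 1) of that theorem gives 3), and part 3) gives the final statement.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:unique}}
\begin{IEEEproof}
Applying 2) to constant solutions gives 1). Assume 1), and let $e$ be the equilibrium of a network. Then $(e,\dots,e)$ solves \eqref{eq:replica}, so it is the only equilibrium of any replica. Hence no replica has a split equilibrium. Theorem \ref{th:freeze} with $E=\{e\}$ gives 2) and the remaining statements.
\end{IEEEproof}

\end{document}
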